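# Lower Bounds for Shortening and Pruning Paths in Directed Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed multicommodity flow algorithms of Awerbuch, Khandekar and Rao converge in time nearly linear in the path length $L$. One may hope to remove this dependence by preprocessing the network before the demands are known, so that its paths become short or few. Both approaches work, with a small loss in congestion, in undirected networks. We show that each fails in directed acyclic networks with unit capacities.

First, for every fixed $\gamma>0$ we give $n$-node networks, with $L$ as large as a small power of $n$, in which any substitute whose paths have fewer than $L/2$ edges distorts congestion by $n^{1/2-\gamma}$. The substitute may be any network, or any packing program with a separate set of variables per commodity, and its size is unrestricted.

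Second, for every constant $c\ge2$ we give networks in which routing over $n^c$ precomputed paths or flows per commodity loses a factor $n^{\Omega(1/\log c)}$. A polynomial loss was previously known for $O(n^{1/5})$ paths per commodity.

## 1 Introduction

### 1.1 Motivation

Awerbuch, Khandekar and Rao [AKR07] study agents who each route one commodity and see only the total loads on edges. They obtain $(1+\epsilon)$-approximations for maximum concurrent flow (MCF) and maximum benefit flow (MBF) in $\tilde O(L)$ rounds, for fixed $\epsilon$. They ask whether the convergence time can be made polylogarithmic for every $L$.

A network usually changes much more slowly than its traffic, which suggests two ways to answer the question by preprocessing.

**Shortening.** Replace the network by one that supports nearly the same demands along short paths, and run an algorithm that depends on path length there. This is the plan behind recent parallel algorithms for undirected multicommodity flow [HHL+24, HJL+25]. The replacement may distort congestion by $n^{o(1)}$, since such a loss can be repaired by boosting.

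**Pruning.** Keep only $P$ paths per commodity, and run a positive linear programming algorithm [LN93, You01] on them. The exponential overhead of these algorithms, which motivated [AKR07], comes from listing up to $n^L$ paths. A well-chosen list of polynomial size would give polynomial work and polylogarithmic convergence time together.

We prove that neither plan works for the directed networks considered in [AKR07]. The bounds are unconditional and allow unlimited preprocessing time. They concern these two plans, and are not round lower bounds for arbitrary distributed algorithms.

### 1.2 Preprocessing model

A network $G$ is a capacitated directed graph on $n$ nodes, with a list of source-sink pairs called commodities. We write $L$ for the largest number of edges on a path of a commodity. For a demand vector $d\ge0$, let $\mathrm{cong}_G(d)$ be the MCF optimum, that is, the least possible maximum ratio of load to capacity. Preprocessing sees $G$ but not $d$.

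A **surrogate** $H$ has a finite set $R$ of resources and, for each commodity $i$, a finite nonempty set $\mathcal A_i$ of nonzero vectors in $\mathbb R_{\ge0}^R$, called *routes*. One unit sent on route $a$ uses the fraction $a(r)$ of resource $r$. Thus

$$\mathrm{cong}_H(d)=\min\Big\{\max_{r\in R}\sum_i\sum_{a\in\mathcal A_i}x_{i,a}\,a(r)\ :\ x\ge0,\ \sum_{a\in\mathcal A_i}x_{i,a}=d_i\ \text{ for all } i\Big\}.$$

Any network, directed or undirected, defines a surrogate: its resources are the capacitated edges and nodes, and its routes are the paths within a chosen hop bound. It need not contain $G$ or embed into $G$.

A **menu** is a surrogate whose resources are the edges of $G$ and whose routes for commodity $i$ are the load-to-capacity vectors of unit flows of $i$ in $G$. Routing over a menu of single paths is known as *semi-oblivious routing*. Allowing flows also covers paths in an overlay whose edges are realized by fixed flows in $G$.

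**Complexity measures.** The *length* $h$ of a surrogate is the largest number of nonzero entries in a route. The surrogate has *slack* $\alpha$ if

$$\mathrm{cong}_H(d)\le \mathrm{cong}_G(d)\le\alpha\cdot\mathrm{cong}_H(d)\qquad\text{for all } d\ge0.$$

An error in both directions takes this form after scaling. The *size* of a menu is $P=\max_i|\mathcal A_i|$. The menu has *ratio* $\alpha$ if $\mathrm{cong}_H(d)\le\alpha\cdot\mathrm{cong}_G(d)$ for all $d$.

These measures also govern MBF. The demands of congestion at most 1 form a closed, convex, down-closed set, and the MBF optimum for benefits $b\ge0$ is the maximum of $\langle b,d\rangle$ over that set. By separation, one such set lies within $\alpha$ times another exactly when the corresponding inequality between MBF optima holds for all $b\ge 0$. Both theorems below therefore apply to both problems.

### 1.3 Our results

**THEOREM 1.1 (Shortening).** *For all integers $T,q\ge2$ and $\kappa\ge1$ there is an acyclic unit-capacity network with $2\kappa(Tq)^{\kappa+2}$ nodes and $L=2T-1$, for which every surrogate of length $h$ and slack $\alpha$ satisfies*

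$$\alpha\ \ge\ \Big(1-\frac hT\Big)\,q^{\kappa/2}.$$

*In particular:*

*(a) For every $\gamma\in(0,1/2)$ there is $\beta>0$ with the following property. For all large $n$ and all odd $L$ with $3\le L\le n^\beta$, some such network has at most $n$ nodes and path length $L$, and in it $h<L/2$ forces $\alpha\ge n^{1/2-\gamma}$.*

*(b) For all large $n$ and all $\alpha\ge1$, some such network with at most $n$ nodes requires length $\Omega(n^{1/3}/\alpha^2)$ for slack $\alpha$.*

The threshold in (a) is exact: the same networks have surrogates of length $(L+1)/2$ and slack 1. Part (b) shows that slack $n^{o(1)}$ can require length $n^{1/3-o(1)}$.

**THEOREM 1.2 (Pruning).** *For all integers $T\ge2$ and $w\ge1$ there is an acyclic unit-capacity network with at most $(3T)^{w+1}$ nodes and $L=2T+1$, for which every menu of size $P$ and ratio $\alpha$ satisfies*

$$\sqrt{\ln\alpha}+\sqrt{\frac{\ln P}{T}}\ \ge\ \sqrt{\frac w8}.$$

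*Hence, if $n\ge(3T)^4$ and $\eta=1/(64\ln(3T))$, some such network has at most $n$ nodes, and in it $P\le n^{\eta T}$ forces $\alpha\ge n^{\eta}$. For every constant $c\ge2$ and all large $n$, each of the following holds in some network with at most $n$ nodes:*

*(a) $P\le n^c$ forces $\alpha\ge n^{\Omega(1/\log c)}$;*

*(b) $P\le\exp(\ln^c n)$ forces $\alpha\ge n^{\Omega(1/\log\log n)}$;*

*(c) $\alpha\le\ln^c n$ forces $P\ge\exp\big(n^{\Omega(1/\log\log n)}\big)$.*

Thus the list of $n^L$ paths cannot be cut below $n^{\Omega(L/\log L)}$ without losing a factor $n^{\Omega(1/\log L)}$.

| Reference | Networks | Restriction | Loss in congestion |
|---|---|---|---|
| [HHL+24] | undirected | constant length, depending on $\gamma$ | at most $n^{\gamma}$ |
| Theorem 1.1 | directed | length below $L/2$, any size | at least $n^{1/2-\gamma}$ |
| [Räc08] | undirected | one flow per commodity | $O(\log n)$ |
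| [HKL07] | undirected | polynomially many paths | $\Omega(\log n/\log\log n)$ |
| [HKL07] | directed | $O(n^{1/5})$ paths per commodity | $n^{\Omega(1)}$ |
| Theorem 1.2 | directed | $n^c$ flows per commodity | $n^{\Omega(1/\log c)}$ |

Figure 1: Worst-case loss from shortening and from pruning.

### 1.4 Comparison with existing work

Haeupler, Hershkowitz, Li, Roeyskoe and Saranurak [HHL+24] introduced low-step flow emulators for undirected networks. These are surrogates in our sense. The parallel algorithm of [HJL+25] combines undirected flow shortcuts with a solver for short paths, and that solver already handles directed networks. Theorem 1.1 shows that the shortcuts have no directed counterpart with comparable guarantees.

The closest lower bound is that of Hesse [Hes03], who showed that a near-linear number of added transitive edges can leave a polynomial diameter. Our first network is a standard one from that line of work, and rests on Behrend's use of convexity [Beh46]. The usual analysis observes that an added edge helps only one source-sink pair. This fails once new nodes are allowed, and Bernstein et al. [BFP+25] showed that Steiner nodes defeat the known shortcut lower bounds. Our contribution is a duality argument that needs no assumption on the size or shape of the replacement. It relies on multicommodity demands, and does not settle the reachability or single-commodity questions of [BFP+25].

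A menu of size one is an oblivious routing. Its optimal ratio is $O(\log n)$ in undirected networks [Räc08] and can be polynomial in directed ones [ACF+03, EMPS16]. In undirected networks, a few sampled paths per commodity give polylogarithmic ratio on 0/1 demands [ZHR23]. Hajiaghayi, Kleinberg and Leighton [HKL07] proved the two semi-oblivious lower bounds in Figure 1. To our knowledge, it remained open whether a sufficiently large polynomial number of paths gives polylogarithmic ratio in directed networks. Theorem 1.2 shows that it does not.

### 1.5 Intuitive explanation of the lower bounds

In the first network each commodity crosses $T$ bottleneck edges, which we call *gates*, and two gates share at most one commodity. A surrogate must reproduce each bottleneck, so by duality each gate yields a cheap set of prices on the surrogate's resources. A route with fewer than $T$ resources must pay for several gates at one resource. However, a resource that stands in for $\mu$ gates offers this saving to only about $\mu^2$ commodities. To serve many commodities it must stand in for many gates, and then the prices are no longer cheap.

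The second network starts from two commodities meeting at two parallel gates. One is pinned to a random gate, and the other should take the remaining one. After $T$ such meetings the right path encodes $T$ random bits, and a small menu gets about half of them wrong. Blocking arguments in this spirit appear in [HKL07]. This one loses only a constant factor.

We amplify the loss by a $w$-fold product, much as in parallel repetition. Now $2^w$ commodities meet at gates indexed by $\{0,1\}^w$. With a small menu they land at average Hamming distance about $w/4$ from a hidden center. Almost all gates lie at distance about $w/2$, so some gates are overloaded exponentially in $w$.

### 1.6 Outline of the rest of the paper

Section 2 treats shortening, with a general bound in §2.1 and the network in §2.2. Section 3 treats pruning, with the probabilistic estimates in §3.1 and the network in §3.2.

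## 2 Shortening the Paths

### 2.1 A duality framework for surrogates

Call a network a *$(T,g)$-system* if it has a set of unit-capacity edges, the gates, with these properties:

1. Each commodity $i$ has a set $E_i$ of $T$ gates that all its paths cross.
2. Any two distinct gates lie together in at most one set $E_i$.
3. The commodities are divided into $g$ classes of $M$ commodities each. Within a class, the sets $E_i$ partition the gates, and unit demands can be routed simultaneously with congestion 1.

There are therefore $gM$ commodities and $TM$ gates.

**LEMMA 2.1.** *Every surrogate of length $h$ and slack $\alpha$ for a $(T,g)$-system satisfies $\alpha\ge(1-h/T)\sqrt g$.*

We first extract prices from the surrogate.

**PROPOSITION 2.1.** *For each gate $e$ there is $y_e\in\mathbb R_{\ge0}^R$ such that $\sum_r y_e(r)\le\alpha$, and $\langle a,y_e\rangle\ge1$ whenever $e\in E_i$ and $a\in\mathcal A_i$.*

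*Proof.* Consider the linear program that maximizes the total flow in $H$ of the commodities $i$ with $e\in E_i$, subject to load at most 1 on each resource. A feasible solution routes a demand $d$ with $\mathrm{cong}_H(d)\le1$, so $\mathrm{cong}_G(d)\le\alpha$. In $G$ all this demand crosses $e$, and hence $\sum_i d_i\le\alpha$. The program is feasible and has value at most $\alpha$. An optimal dual solution is the required $y_e$. ∎

*Proof of Lemma 2.1.* Assume $h<T$, as otherwise there is nothing to prove. For each class separately, route its unit demands in $H$ with congestion at most 1. Let $f_i$ be the resulting load vector of commodity $i$. It is a convex combination of routes in $\mathcal A_i$. Within one class the nonnegative numbers $f_i(r)$ sum to at most 1, and so do their squares. Summing over the classes,

$$\sum_i f_i(r)^2\le g\qquad\text{for every } r\in R.\tag{2.1}$$

Define

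$$Y_i(r)=\sum_{e\in E_i}y_e(r),\qquad z_i(r)=Y_i(r)-\max_{e\in E_i}y_e(r),\qquad \mu(r)=\sum_{\text{all gates } e}y_e(r).$$

We bound $\sum_i\langle f_i,z_i\rangle$ from both sides.

Fix a route $a\in\mathcal A_i$. For each $r$ with $a(r)>0$, mark one gate that attains the maximum in the definition of $z_i(r)$. At most $h$ gates are marked, so the set $U\subseteq E_i$ of unmarked gates has at least $T-h$ members. On the support of $a$ we have $z_i\ge\sum_{e\in U}y_e$. Proposition 2.1 now gives $\langle a,z_i\rangle\ge T-h$. Averaging over routes and summing over commodities,

$$\sum_i\langle f_i,z_i\rangle\ \ge\ gM(T-h).\tag{2.2}$$

For the upper bound, fix $r$ and omit it from the notation. Since $0\le z_i\le Y_i$,

$$z_i^2\ \le\ Y_i^2-Y_i\max_{e\in E_i}y_e\ \le\ Y_i^2-\sum_{e\in E_i}y_e^2\ =\sum_{\substack{e,e'\in E_i\\ e\ne e'}}y_e\,y_{e'}.$$

By property 2, each ordered pair of distinct gates appears here for at most one $i$. Hence $\sum_i z_i(r)^2\le\mu(r)^2$. The Cauchy–Schwarz inequality and (2.1) give $\sum_i f_i(r)z_i(r)\le\sqrt g\,\mu(r)$. Summing over resources and applying Proposition 2.1 to the $TM$ gates,

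$$\sum_i\langle f_i,z_i\rangle\ \le\ \sqrt g\sum_e\sum_r y_e(r)\ \le\ \sqrt g\cdot TM\alpha.\tag{2.3}$$

Comparing (2.2) and (2.3) proves the lemma. ∎

### 2.2 Our network for shortening

Let $V=\{0,\dots,q-1\}^\kappa$ and $\Gamma=\mathbb Z_{Tq}^{\kappa}\times\mathbb Z_{T\kappa q^2}$. For $v\in V$ put $\varphi(v)=(v,\|v\|_2^2)\in\Gamma$. The network is given in Figure 2.

> - **Gates.** For $0\le t<T$ and $x\in\Gamma$, an edge $e(t,x)$ with two endpoints of its own.
> - **Links.** For $t<T-1$, $x\in\Gamma$ and $v\in V$, an edge from the head of $e(t,x)$ to the tail of $e(t+1,x+\varphi(v))$.
> - **Commodities.** For $x\in\Gamma$ and $v\in V$, a commodity $(x,v)$ from the tail of $e(0,x)$ to the head of $e(T-1,x+(T-1)\varphi(v))$.

Figure 2: The network of Theorem 1.1. All capacities are 1.

It is acyclic, it has $2T|\Gamma|=2\kappa(Tq)^{\kappa+2}$ nodes, and $L=2T-1$.

**LEMMA 2.2.** *The network of Figure 2 is a $(T,q^\kappa)$-system.*

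*Proof.* A path of commodity $(x,v)$ uses links with labels $v_1,\dots,v_{T-1}$ such that $\sum_j\varphi(v_j)=(T-1)\varphi(v)$ in $\Gamma$. Evaluated over the integers, each coordinate of either side is nonnegative and smaller than its modulus. The equality therefore holds over the integers, and

$$\sum_j\|v_j-v\|^2=\sum_j\|v_j\|^2-2\Big\langle\sum_j v_j,\,v\Big\rangle+(T-1)\|v\|^2=0.$$

So the commodity has exactly one path, with gates $e(t,x+t\varphi(v))$ for $0\le t<T$. This is property 1.

Suppose this path contains $e(t,x')$ and $e(t',x'')$ with $t<t'$. The first $\kappa$ coordinates of $x''-x'$ are $(t'-t)v$, whose entries lie in $[0,Tq)$. They determine $v$, and then $x=x'-t\varphi(v)$ is determined too. No path contains two gates of the same layer, so property 2 follows.

Finally, form one class for each $v$. In each layer the map $x\mapsto x+t\varphi(v)$ is a bijection of $\Gamma$. The paths of a class are thus node-disjoint and cover all gates, which is property 3. ∎

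*Proof of Theorem 1.1.* Lemmas 2.1 and 2.2 give the main inequality.

For (a), choose $\kappa$ with $1/(\kappa+2)\le\gamma/3$, and let $\beta=2\gamma/(3(\kappa+2))$. Set $T=(L+1)/2$ and $q=\lfloor (n/(2\kappa))^{1/(\kappa+2)}/T\rfloor$. The network has at most $n$ nodes. Since $T\le n^\beta$ and $\beta<1/(\kappa+2)$, we have $q\ge2$ for large $n$. If $h<L/2$, then $h\le T-1$, and

$$\alpha\ \ge\ \frac{q^{\kappa/2}}{T}\ =\ \Omega_\kappa\!\left(\frac{n^{1/2-1/(\kappa+2)}}{T^{(\kappa+2)/2}}\right)\ =\ \Omega_\kappa\big(n^{1/2-2\gamma/3}\big).$$

This exceeds $n^{1/2-\gamma}$ for large $n$.

For (b), take $\kappa=1$, $q=\lfloor4\alpha^2\rfloor+1$ and $T=\lfloor(n/2)^{1/3}/q\rfloor$. If $T<2$, the claim follows from $h\ge1$ in any of the networks. Otherwise $h\le T/2$ would give $\alpha\ge\sqrt q/2>\alpha$. Hence $h>T/2=\Omega(n^{1/3}/\alpha^2)$. ∎

The load on a link never exceeds the load on the gate before it. Keeping only the gates as resources therefore gives a surrogate of length $T=(L+1)/2$ and slack 1, as stated in §1.3.

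## 3 Pruning the Paths

### 3.1 A Hamming distance framework for menus

We will score each path by how far its gates lie from hidden random centers. The first estimate below limits the best score on a small menu. The second shows that low congestion requires a high score. Both are standard consequences of the following bound for a binomial variable $Z\sim\mathrm{Bin}(N,1/2)$ and any real $\lambda$:

$$\mathbb E\,e^{\lambda(Z-N/2)}=\cosh(\lambda/2)^N\le e^{\lambda^2N/8}.\tag{3.1}$$

**LEMMA 3.1.** *(a) Let $Z_1,\dots,Z_P$ be arbitrarily dependent random variables. Suppose each is a convex combination, with fixed weights, of variables distributed as $\mathrm{Bin}(N,1/2)$. Then*

$$\mathbb E\max_j Z_j\le N/2+\sqrt{(N\ln P)/2}.$$

*(b) Let $b\in\{0,1\}^w$, and let $\nu$ be a distribution on $\{0,1\}^w$ with $\nu(\sigma)\le\alpha2^{-w}$ for all $\sigma$. Then the Hamming distance satisfies*

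$$\mathbb E_{\sigma\sim\nu}\,\mathrm{dist}(\sigma,b)\ge w/2-\sqrt{(w\ln\alpha)/2}.$$

*Proof.* By convexity, each $Z_j$ obeys the upper bound in (3.1). For $\lambda>0$, Jensen's inequality gives

$$e^{\lambda(\mathbb E\max_jZ_j-N/2)}\le\sum_j\mathbb E\,e^{\lambda(Z_j-N/2)}\le P\,e^{\lambda^2N/8}.$$

Thus $\mathbb E\max_jZ_j-N/2\le(\ln P)/\lambda+\lambda N/8$. Taking the infimum over $\lambda$ proves (a).

Under the uniform distribution, $\mathrm{dist}(\sigma,b)$ is $\mathrm{Bin}(w,1/2)$. Therefore

$$e^{\lambda(w/2-\mathbb E_\nu\mathrm{dist}(\sigma,b))}\le\mathbb E_\nu\, e^{\lambda(w/2-\mathrm{dist}(\sigma,b))}\le\alpha\,e^{\lambda^2w/8},$$

and the same optimization proves (b). ∎

### 3.2 Our network for pruning

For $S\subseteq[w]$, let $\mathbf 1_S$ be its indicator vector. The network is given in Figure 3.

> - **Gates.** For $0\le t<T$, $p\in\mathbb Z_T^w$ and $\sigma\in\{0,1\}^w$, an edge $e(t,p,\sigma)$ with two endpoints of its own. The $2^w$ gates with the same $(t,p)$ form a *cell*.
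> - **Links.** For $t<T-1$, an edge from the head of $e(t,p,\sigma)$ to the tail of $e(t+1,p+\mathbf 1_S,\sigma')$, for every $S\subseteq[w]$ and every $\sigma'$ that agrees with $\sigma$ on $S$.
> - **Sinks.** For each $p$, a node $\tau(p)$ with an incoming edge from the head of every gate of cell $(T-1,p)$.
> - **Commodities.** For $p\in\mathbb Z_T^w$, $S\subseteq[w]$ and $\xi\in\{0,1\}^S$, a commodity $(p,S,\xi)$ with sink $\tau(p+(T-1)\mathbf 1_S)$. It has its own source, joined to the tail of each $e(0,p,\sigma)$ with $\sigma|_S=\xi$.

Figure 3: The network of Theorem 1.2. All capacities are 1.

It is acyclic, it has $2T(2T)^w+T^w+(3T)^w\le(3T)^{w+1}$ nodes, and $L=2T+1$.

**PROPOSITION 3.1.** *The paths of commodity $(p,S,\xi)$ are exactly those through gates $e(t,p+t\mathbf 1_S,\sigma_t)$, $0\le t<T$, where $\sigma_0,\dots,\sigma_{T-1}$ are any strings that equal $\xi$ on $S$.*

*Proof.* Consider a path of this commodity and a coordinate $j$. The number of its links that increase position coordinate $j$ lies between 0 and $T-1$. To reach the right sink, this number must be congruent modulo $T$ to $T-1$ if $j\in S$, and to 0 otherwise. So every link uses the set $S$, and the bits on $S$ keep their initial value $\xi$. Conversely, the network contains all the edges needed by each listed sequence. ∎

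We now choose the demands. Let $X=(X_{j,u})$, for $j\in[w]$ and $u\in\mathbb Z_T$, be a matrix of independent uniform bits. For each pair $(p,S)$, call $(p,S,\xi)$ *active* if $\xi_j=X_{j,p_j}$ for all $j\in S$. The demand $d^X$ is 1 on the $(2T)^w$ active commodities and 0 on the others. Define the *center* $b(t,p)\in\{0,1\}^w$ of a cell by

$$b(t,p)_j=X_{j,\;p_j-t}.$$

**LEMMA 3.2.** *For every $X$, each cell is crossed by exactly one active commodity for each $S\subseteq[w]$, and its string $\xi$ agrees on $S$ with the center of the cell. Moreover, $\mathrm{cong}_G(d^X)=1$.*

*Proof.* By Proposition 3.1, the active commodity with set $S$ that crosses cell $(t,p)$ is the one starting at position $p-t\mathbf 1_S$. For $j\in S$ it has $\xi_j=X_{j,p_j-t}=b(t,p)_j$.

In each cell, send this commodity through the gate whose string agrees with the center on $S$ and differs from it everywhere else. By Proposition 3.1 these choices form paths. Different sets $S$ receive different gates. Every other edge can be used only together with one particular adjacent gate, so the paths are edge-disjoint. The congestion cannot be below 1, since $2^w$ units cross the $2^w$ gates of each cell. ∎

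Define the *score* of a path $(\sigma_0,\dots,\sigma_{T-1})$ of commodity $(p,S,\xi)$ as

$$\sum_{t=0}^{T-1}\ \sum_{j\notin S}\big[\,(\sigma_t)_j\ne X_{j,\;p_j-t}\,\big],\tag{3.2}$$

where a bracket is 1 if its condition holds and 0 otherwise. For an active commodity, Lemma 3.2 shows that this is the sum of the Hamming distances from its gates to the centers of their cells. Since the network is acyclic, a unit flow is a convex combination of paths. Its score is the corresponding average, which depends only on its gate loads.

**LEMMA 3.3.** *For every menu of size $P$ there is an $X$ such that, in every routing of $d^X$ over the menu, the average score of the active commodities is at most $wT/4+\sqrt{(wT\ln P)/2}$.*

*Proof.* Fix $(p,S)$ and condition on the rows $j\in S$ of $X$. This determines the active commodity $(p,S,\xi)$, and hence its list of at most $P$ flows.

The sum (3.2) involves each entry of the remaining rows exactly once, because $t\mapsto p_j-t$ is a bijection onto $\mathbb Z_T$. These entries are still independent and uniform. So each fixed path has score distributed as $\mathrm{Bin}(N,1/2)$, where $N=T(w-|S|)\le wT$. By Lemma 3.1(a), the largest score on the list has expectation at most

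$$T(w-|S|)/2+\sqrt{(wT\ln P)/2}.$$

Remove the conditioning and average over $(p,S)$. The mean of $|S|$ is $w/2$, so the average of the largest scores has expectation at most the claimed bound. Choose $X$ for which it does not exceed its expectation. A mixture of flows from a list scores no more than the best flow on that list. ∎

**LEMMA 3.4.** *In any routing of $d^X$ with congestion at most $\alpha$, the average score of the active commodities is at least $wT/2-T\sqrt{(w\ln\alpha)/2}$.*

*Proof.* Each cell carries $2^w$ units of flow, with at most $\alpha$ on each gate. Dividing the gate loads by $2^w$ gives a distribution to which Lemma 3.1(b) applies, with $b$ the center of the cell. The cell therefore contributes at least $2^w\big(w/2-\sqrt{(w\ln\alpha)/2}\big)$ to the total score. Sum over the $T^{w+1}$ cells and divide by the number $(2T)^w$ of active commodities. ∎

*Proof of Theorem 1.2.* Take a menu of size $P$ and ratio $\alpha$, and let $X$ be as in Lemma 3.3. By Lemma 3.2, the menu routes $d^X$ with congestion at most $\alpha$. Lemmas 3.3 and 3.4 then give

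$$\frac{wT}{4}\ \le\ T\sqrt{\frac{w\ln\alpha}{2}}+\sqrt{\frac{wT\ln P}{2}}.$$

Dividing by $T\sqrt{w/2}$ proves the main inequality.

Given $n\ge(3T)^4$, let $w=\lfloor\ln n/\ln(3T)\rfloor-1$. The network has at most $n$ nodes, and $w\ge\ln n/(2\ln(3T))=32\eta\ln n$. If $P\le n^{\eta T}$, then $(\ln P)/T\le w/32$. The main inequality yields $\ln\alpha\ge w/32\ge\eta\ln n$.

It remains to choose $T$. In each case below, $T\ge2$ and $n\ge(3T)^4$ for large $n$.

For (a), take $T=\Theta(c\log c)$ large enough that $\eta T\ge c$. Then $\eta=\Omega(1/\log c)$.

For (b), take $T=\lceil\ln^c n\rceil$. Then $\eta=\Omega(1/\log\log n)$ and $n^{\eta T}\ge e^T\ge P$.

For (c), take $T=\lfloor\frac13 n^{1/(128c\ln\ln n)}\rfloor$. Then $n^\eta\ge\ln^{2c}n>\alpha$, so $P>n^{\eta T}\ge e^T$. ∎

## 4 Conclusions and Open Questions

In directed networks, the dependence on $L$ in [AKR07] cannot be removed at small loss by shortening the paths in advance, or by fixing a polynomial list of flows. Methods that build shortcuts or generate paths in response to the demands are outside the scope of these bounds.

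Three questions remain. Are the exponents $1/2$ and $1/3$ in Theorem 1.1 optimal? Must the exponent in Theorem 1.2(a) decay with $c$, that is, do $n^c$ paths per commodity always give ratio $n^{\delta(c)}$ with $\delta(c)\to0$? Finally, does Theorem 1.2 extend from menus to all surrogates with polynomially many routes and resources?
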